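\documentclass{elsarticle}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Perfect Decomposition in Statistical Linkage Learning:
A Short Proof by Conditional Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Statistical Linkage Learning (SLL) infers the structure of an optimization
problem from a population of solutions. Prusik, Frej and Przewozniczek found a
population size at which SLL perfectly decomposes a concatenation of symmetric
functions of unitation with a prescribed probability. Their proof rests on the
geometry of the level sets of entropy in a three-dimensional simplex. We prove
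the same theorem, with the same constants, by estimating one quantity: the
conditional entropy of one gene given another. The argument uses only functions
of one variable and the Chernoff bound for coin tossing. It also yields an
estimate in closed form.
\end{abstract}

\begin{keyword}
linkage learning \sep population size \sep dependency structure matrix \sep
conditional entropy \sep Chernoff bound
\end{keyword}

\maketitle

\section{Introduction}

\subsection{Background}

An evolutionary algorithm can mix solutions more effectively if it knows which
variables (\emph{genes}) interact. Statistical Linkage Learning (SLL) looks for
such interactions by computing an entropy-based distance for every pair of genes
in a population. These distances form the dependency structure matrix (DSM).
Ideally, every interacting pair is closer than every non-interacting one. In a
small population, sampling noise can spoil this order, so one asks how many
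individuals suffice.

Prusik, Frej and Przewozniczek \cite[Theorem~12]{PFP} gave an answer for
concatenations of symmetric functions of unitation, a class that contains the
bimodal deceptive functions. The objective of this paper is a simpler proof of
their theorem.

\subsection{Related work}

\subsubsection*{Population size in linkage learning}

Yu et al.\ \cite{Yu} proposed a model of the population size needed for
entropy-based model building. A size sufficient for a perfect DSM was obtained
in \cite{PFK} for standard deceptive functions and in \cite{PFP} for symmetric
functions.

The only earlier proof of the latter result known to us is the original one. It
treats the distribution of two genes as a point of a tetrahedron, and separates
dependent from independent pairs by two level sets of the entropy. Independent
pairs are confined to an octahedron inscribed in one level set. Dependent pairs
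are placed beyond a plane tangent to the other, found by projecting the gradient
of the entropy.

We keep the outer scheme of \cite{PFP}: Chernoff bounds are summed over pairs,
independent pairs also control the entropies of single genes, and mutual
information and joint entropy are compared separately. The event that we use for
a dependent pair is also theirs. What we replace is the geometric core of the
proof and the events used for independent pairs.

\subsubsection*{Empirical entropy}

Our tools are classical. Lemma~\ref{lem:coins} is the Chernoff bound
\cite{Chernoff} with its usual two-sided form (see \cite[Example~1]{Mardia}).
The bound for dependent pairs is the binary case of Fano's inequality, and
\eqref{eq:convex} is an instance of the convexity of relative entropy \cite{CT}.
Conditioning was used to reduce multinomial relative entropy to the binomial
case by Mardia et al.\ \cite{Mardia} and by Agrawal \cite{Agrawal}; our bound
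for independent pairs is a simple use of that idea. Each of these facts is
proved below in the form that we need.

\subsection{Article contents}

Section~\ref{sec:notions} fixes the notation and recalls the Chernoff bound.
Section~\ref{sec:analysis} describes the model and proves the theorem.
Section~\ref{sec:examples} derives a closed-form estimate and evaluates it for
two problems. Section~\ref{sec:conc} compares the two proofs.

\section{Basic notions}
\label{sec:notions}

Logarithms are natural and $0\log0=0$. For $a\in[0,1]$ and $\theta\in(0,1)$, the
binary \emph{entropy} and \emph{relative entropy} are
\[
h(a)=-a\log a-(1-a)\log(1-a),\qquad
H_\theta(a)=a\log\frac a\theta+(1-a)\log\frac{1-a}{1-\theta}.
\]
The function $H_\theta$ is continuous and vanishes at $\theta$. Its derivative
is $\log\frac{a(1-\theta)}{\theta(1-a)}$, so it strictly decreases on
$[0,\theta]$ and strictly increases on $[\theta,1]$. Note that
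$H_{1/2}(a)=\log2-h(a)$.

\begin{defn}
For binary random variables $X$ and $Y$, let
\[
H(Y)=h\big(P(Y=1)\big),\qquad
H(Y|X)=\sum_{b\in\{0,1\}}P(X=b)\,h\big(P(Y=1\,|\,X=b)\big),
\]
omitting terms with $P(X=b)=0$. The \emph{joint entropy} and the \emph{mutual
information}, both symmetric in $X$ and $Y$, are
\begin{equation}\label{eq:chain}
H(X,Y)=H(X)+H(Y|X),\qquad I(X,Y)=H(Y)-H(Y|X).
\end{equation}
The \emph{distance} is $D(X,Y)=1-I(X,Y)/H(X,Y)$. (The value assigned to it when
$H(X,Y)=0$ will not matter.)
\end{defn}

Since $h$ is concave, with maximum $\log2$, we have
\begin{equation}\label{eq:cond}
H(Y|X)\leq H(Y)\leq\log2.
\end{equation}

\begin{defn}
If $w$ is a binary word of length $m$ in which ones have frequency $F$, its
\emph{entropy deficit} is $\Delta(w)=m(\log2-h(F))=mH_{1/2}(F)$. The empty word
has deficit $0$.
\end{defn}

\begin{lem}\label{lem:coins}
Let $w$ consist of $m\geq1$ independent bits, each equal to $1$ with probability
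$\theta\in(0,1)$, and let $F$ be the frequency of ones in $w$.
\begin{enumerate}
\item[(i)] If $0\leq a\leq\theta$, then $\prob(F\leq a)\leq e^{-mH_\theta(a)}$.
\item[(ii)] If $\theta=\frac12$ and $t>0$, then
$\prob(\Delta(w)\geq t)\leq2e^{-t}$. This also holds for $m=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Changing the parameter from $\theta$ to $a$ multiplies the probability of a
word by $(\frac a\theta)^{mF}(\frac{1-a}{1-\theta})^{m(1-F)}$. For $F\leq a$
this factor is at least $e^{mH_\theta(a)}$, and the new probabilities sum to at
most $1$.

(ii) The event is empty if $t>m\log2$. Otherwise, choose $a\in[0,\frac12)$ with
$mH_{1/2}(a)=t$. The event says that the frequency of ones or that of zeros is
at most $a$, and (i) applies to both.
\end{proof}

\section{Analysis of symmetric problems}
\label{sec:analysis}

\subsection{The population and its DSM}

Let $k\geq2$, $n=rk$, and let $g:\{0,\ldots,k\}\to\mathbb R$ satisfy
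$g(u)=g(k-u)$. The fitness of $x\in\{0,1\}^n$ is
\begin{equation}\label{eq:form}
f(x)=\sum_{l=0}^{r-1}g(x_{kl+1}+\cdots+x_{kl+k}).
\end{equation}
The genes occurring in one summand form a \emph{block}. Two distinct genes are
called \emph{dependent} if they share a block and \emph{independent} otherwise.
There are $r\binom k2$ unordered pairs of the first kind and $\binom r2k^2$ of
the second.

An individual is produced by the First Improvement Hill Climber (FIHC). A
starting string and an order of the genes are drawn uniformly and independently.
The genes are flipped in this order, and a flip is kept only if it increases
$f$. Such passes are repeated until one of them changes nothing. A
\emph{population} consists of $s$ individuals produced independently.

Given the population, let $X_i$ be the $i$th gene of a uniformly chosen member.
The entropies of $X_1,\ldots,X_n$ are thus computed from observed frequencies
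and are functions of the population. The symbol $\prob$ will refer to the random
choice of the population.

\begin{defn}[\cite{PFP}]
The DSM is the matrix with entries $D(X_i,X_j)$. It gives a \emph{perfect
decomposition} if the entry of each dependent pair is smaller than the entry of
each independent pair.
\end{defn}

\subsection{Consequences of symmetry}

Complementing all genes of one block preserves $f$ and commutes with flips. If
we do this to the starting string, FIHC makes the same decisions, and its output
has that block complemented. Hence the distribution of an individual is
invariant under complementing any one block.

It follows that an independent pair takes the values $00,01,10,11$ with
probability $\frac14$ each, while a dependent pair takes them with probabilities
of the form $(p,\frac12-p,\frac12-p,p)$. The number $p$ is the same for all
dependent pairs, since permuting blocks, or genes within a block, preserves $f$
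and the distributions of the starting string and the order. Put
$\tilde q=\max\{p,\frac12-p\}$. Then, for a dependent pair, one of the events
``the genes agree'' and ``the genes differ'' has probability $2\tilde q$.

\subsection{Main theorem}

The statement involves an auxiliary function. For $p\in[\frac14,\frac12]$,
define $q(p)\in[\frac14,\frac12]$ by
\begin{equation}\label{eq:q}
H_{1/2}(2p)=2H_{1/2}\big(2q(p)\big).
\end{equation}
As $H_{1/2}$ is a continuous increasing bijection of $[\frac12,1]$ onto
$[0,\log2]$, the function $q$ is well defined, continuous and strictly
increasing, with $q(\frac14)=\frac14$. It is the function used in \cite{PFP}.
Indeed, the vector $P=(p,\frac12-p,\frac12-p,p)$ has entropy
$\log4-H_{1/2}(2p)$, so \eqref{eq:q} is their equation $H(P)-2H(Q)+\log4=0$,
where $Q$ is the corresponding vector for $q(p)$.

\begin{thm}[Prusik, Frej and Przewozniczek]\label{thm:main}
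Let $f$ be as in \eqref{eq:form}, with $\frac14<\tilde q<\frac12$, and let
$\alpha\in(0,1)$. The equation $H_{2\tilde q}(2\rho)=H_{1/4}(q(\rho))$ has
exactly one solution $\rho\in(\frac14,\tilde q)$. If the population size $s$ is
at least
\[
s_{min}=\left\lceil\frac1{H_{2\tilde q}(2\rho)}
\log\frac{r\binom k2+8\binom r2k^2}{1-\alpha}\right\rceil,
\]
then the DSM gives a perfect decomposition with probability at least $\alpha$.
\end{thm}

\begin{proof}
\emph{Step 1: the constants.}
As $p$ runs from $\frac14$ to $\tilde q$, the function $H_{2\tilde q}(2p)$
strictly decreases to $0$, and $H_{1/4}(q(p))$ strictly increases from $0$. Both
are continuous, so they meet at exactly one point $\rho$, which is interior.

Write $u=q(\rho)$ and $\psi(x)=x\log x$. Since $\psi$ is convex, $\psi(1)=0$ and
$\frac{4-4u}3=\frac13(2-4u)+\frac23\cdot1$, we have
\begin{equation}\label{eq:convex}
2H_{1/4}(u)=\tfrac12\psi(4u)+\tfrac32\psi\big(\tfrac{4-4u}3\big)
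\leq\tfrac12\psi(4u)+\tfrac12\psi(2-4u)=H_{1/2}(2u).
\end{equation}
By \eqref{eq:q} and \eqref{eq:convex}, the numbers $a=2\rho$ and
$\eps=H_{2\tilde q}(2\rho)=H_{1/4}(u)>0$ satisfy
\begin{equation}\label{eq:params}
\tfrac12<a<2\tilde q,\qquad H_{2\tilde q}(a)\geq\eps,\qquad
H_{1/2}(a)\geq4\eps.
\end{equation}
If $r=1$, there are no independent pairs and nothing remains to be proved, so
let $r\geq2$.

\smallskip
\emph{Step 2: independent pairs.}
For an ordered independent pair $(i,j)$, we claim that
\begin{equation}\label{eq:indep}
H(X_j|X_i)>\log2-2\eps
\end{equation}
fails with probability at most $4e^{-s\eps}$. For $b=0,1$, let the word $w_b$
list the values of gene $j$ in those individuals whose gene $i$ equals $b$. By
the definition of conditional entropy,
\[
s\big(\log2-H(X_j|X_i)\big)=\Delta(w_0)+\Delta(w_1).
\]
So if \eqref{eq:indep} fails, one of the two deficits is at least $s\eps$.
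Conditionally on the values of gene $i$ in all individuals, each $w_b$ is a word
of fixed length made of independent fair bits. The bound in
Lemma~\ref{lem:coins}(ii) does not depend on that length, so
$\prob(\Delta(w_b)\geq s\eps)\leq2e^{-s\eps}$, and the claim follows.

\smallskip
\emph{Step 3: dependent pairs.}
For a dependent pair $i<j$, we claim that
\begin{equation}\label{eq:dep}
H(X_j|X_i)\leq\log2-4\eps
\end{equation}
fails with probability at most $e^{-s\eps}$. Of the events ``the genes agree''
and ``the genes differ'', take the one of probability $2\tilde q$. Let $Z$ be
its indicator and $F$ its frequency in the population. By
Lemma~\ref{lem:coins}(i) and \eqref{eq:params},
$\prob(F\leq a)\leq e^{-s\eps}$. For each fixed value of $X_i$, the variable $Z$
is either $X_j$ or $1-X_j$. Therefore, when $F>a$, \eqref{eq:cond} and
\eqref{eq:params} give
\[
H(X_j|X_i)=H(Z|X_i)\leq H(Z)=h(F)\leq h(a)\leq\log2-4\eps.
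\]

\smallskip
\emph{Step 4: separation.}
There are $2\binom r2k^2$ ordered independent pairs. Hence all the inequalities
\eqref{eq:indep} and \eqref{eq:dep} hold together, except with probability at
most
\begin{equation}\label{eq:union}
\Big(r\binom k2+8\binom r2k^2\Big)e^{-s\eps},
\end{equation}
which does not exceed $1-\alpha$ for $s\geq s_{min}$. Suppose that they hold.
Every gene $j$ belongs to an independent pair, so \eqref{eq:cond} and
\eqref{eq:indep} give $\log2-2\eps<H(X_j)\leq\log2$. Substituting these bounds,
\eqref{eq:indep} and \eqref{eq:dep} into \eqref{eq:chain}, we obtain
\[
\begin{array}{lll}
I(X_i,X_j)<2\eps,\quad & H(X_i,X_j)>\log4-4\eps\quad
  & \text{for independent pairs},\\[3pt]
I(X_i,X_j)>2\eps,\quad & H(X_i,X_j)\leq\log4-4\eps\quad
  & \text{for dependent pairs}.
\end{array}
\]
Since $4\eps\leq H_{1/2}(a)\leq\log2$, both $\log4-4\eps$ and all the entropies
$H(X_i,X_j)\geq H(X_i)$ are positive. Thus the DSM entry is greater than
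$1-\frac{2\eps}{\log4-4\eps}$ for every independent pair, and less than this
number for every dependent pair.
\end{proof}

\begin{remark}
The assumption $\tilde q<\frac12$ is implicit in \cite{PFP}: for
$\tilde q=\frac12$, the quantity $H_{2\tilde q}(2\rho)$ is infinite for all
$\rho\in(\frac14,\tilde q)$. The proof above handles this case as well. Here
$F=1$ in Step~3, so \eqref{eq:dep} always holds with $\eps=\frac14\log2$. By
Steps~2 and~4, the failure probability is at most \eqref{eq:union} with
this~$\eps$.
\end{remark}

\section{A closed-form estimate and two examples}
\label{sec:examples}

The bound \eqref{eq:union} was derived from \eqref{eq:params} alone. We may
therefore use any $a$ and $\eps>0$ satisfying \eqref{eq:params}, and avoid
solving for $\rho$ numerically.

\begin{cor}\label{cor:closed}
In Theorem~\ref{thm:main}, $s_{min}$ may be replaced by
\[
\left\lceil\frac{18}{(4\tilde q-1)^2}
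\log\frac{r\binom k2+8\binom r2k^2}{1-\alpha}\right\rceil.
\]
\end{cor}

\begin{proof}
From $H_\theta(\theta)=H_\theta'(\theta)=0$ and
$H_\theta''(a)=\frac1{a(1-a)}\geq4$ we get Pinsker's inequality
$H_\theta(a)\geq2(a-\theta)^2$. Put $\delta=4\tilde q-1$, so that
$2\tilde q=\frac12+\frac\delta2$. Then $a=\frac12+\frac\delta3$ and
$\eps=\frac{\delta^2}{18}$ satisfy \eqref{eq:params}.
\end{proof}

For illustration, take $k=6$, $r=10$ and $\alpha=0.9$. The values of $\tilde q$
and $s_{min}$ below are quoted from \cite[Section~4 and Tables~1--2]{PFP}.

\begin{center}
\begin{tabular}{l|crr}
function & $\tilde q$ & $s_{min}$ & Corollary~\ref{cor:closed}\\
\hline
bimodal deceptive          & $9/32$ & $18\,046$ & $13\,575$\\
reverted bimodal deceptive & $5/16$ & $4\,496$  & $3\,394$
\end{tabular}
\end{center}

\section{Conclusions}
\label{sec:conc}

The estimate of \cite{PFP} follows from two bounds on conditional entropy. With
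the required probability, it is less than $2\eps$ below its maximum for every
independent pair, and at least $4\eps$ below it for every dependent pair. The
chain rule turns these bounds into a single threshold for the DSM entries.

This removes the need for the level sets, the inscribed octahedron, the tangent
plane and the two lemmas on the gradient of entropy \cite[Lemmas~6 and~8]{PFP}.
The comparison of the two tails of a biased coin \cite[Lemma~5(3)]{PFP} is also
unnecessary, because independent pairs now involve only fair coins. Symmetry
remains essential in Step~2, and the argument as given does not cover
non-symmetric functions or overlapping blocks.

\begin{thebibliography}{9}

\bibitem{PFP}
M.~Prusik, B.~Frej, and M.~W. Przewozniczek, ``Availability of perfect
decomposition in statistical linkage learning for unitation-based function
concatenations,'' arXiv:2503.17397, 2025.

\bibitem{Yu}
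T.-L. Yu, K.~Sastry, D.~E. Goldberg, and M.~Pelikan, ``Population sizing for
entropy-based model building in discrete estimation of distribution
algorithms,'' in \emph{Proceedings of the Genetic and Evolutionary Computation
Conference (GECCO)}, 2007.

\bibitem{PFK}
M.~W. Przewozniczek, B.~Frej, and M.~M. Komarnicki, ``On measuring and improving
the quality of linkage learning in modern evolutionary algorithms applied to
solve partially additively separable problems,'' in \emph{Proceedings of the
Genetic and Evolutionary Computation Conference (GECCO)}, 2020.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations,'' \emph{Annals of Mathematical Statistics},
vol.~23, pp.~493--507, 1952.

\bibitem{Mardia}
J.~Mardia, J.~Jiao, E.~T\'anczos, R.~D. Nowak, and T.~Weissman, ``Concentration
inequalities for the empirical distribution of discrete distributions: beyond
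the method of types,'' \emph{Information and Inference}, vol.~9, 2020.
arXiv:1809.06522.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed.
Wiley, 2006.

\bibitem{Agrawal}
R.~Agrawal, ``Finite-sample concentration of the multinomial in relative
entropy,'' \emph{IEEE Transactions on Information Theory}, vol.~66, 2020.
arXiv:1904.02291.

\end{thebibliography}

\end{document}
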